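# Sharp Peak-Input Limits for Neuro-Adaptive Formation Control without Knowledge of the Team Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the control inputs of non-parametric neuro-adaptive formation control can be reduced. We consider $N$ second-order agents in dimension at least two on a connected undirected graph. Their unknown input matrices have a fixed lower bound but no prescribed upper bound, and their offline controllers satisfy, globally, the one-sided condition of Verginis, Xu and Topcu. We study online policies that are locally Lipschitz, forward complete, of finite small-signal gain, identical for all agents and independent of $N$, and that use only an agent's own formation errors. Let $\ell\ge1$ be nondecreasing with $\ell(s^2)=O(\ell(s))$. Some such policy keeps the errors uniformly bounded for each $N$, with worst-case online input $O(N^3\ell(N))$, if and only if $\sum_N 1/(N\ell(N))$ converges. Thus order $N^3\log N$ is impossible, whereas order $N^3\log^{1+a}N$ is attainable for every $a>0$, together with asymptotic convergence. The original policy, with common gains, has worst-case input $\Theta(N^{11/2})$. The lower bounds hold from arbitrarily small initial errors and, for policies that adapt a scalar gain, even when the offline controller is exact.

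## I. Introduction

Adaptive gains allow a team of agents to reach a formation without a model of its dynamics or of its network. Each agent raises its own gain until its local error disappears, so the same controller can be installed in a team of any size. A convergence theorem, however, does not say how large the inputs become along the way, and this is what determines the actuators that are needed.

Verginis, Xu and Topcu [1] made the size of the inputs a design goal. They add a scalar adaptive gain to a neural network trained offline, and they avoid the barrier terms of funnel control because such terms can demand very large inputs. Their hypotheses are weak: the input matrices are positive definite, and the mismatch left by the network satisfies one inequality for the whole team. We ask how small the inputs can be under hypotheses of this form, first for their policy and then for its possible replacements.

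### A. Contributions

We fix the constants in a global version of the assumptions of [1], in dimension $n\ge2$. We let $P(N)$ be the largest online input over all teams of $N$ agents with initial errors at most $\varepsilon$, where $\varepsilon>0$ is arbitrary. The policies we compare are locally Lipschitz dynamical systems of any finite order, driven by an agent's own errors. They are forward complete, have finite small-signal gain, and depend neither on the agent nor on the team. We prove three results, in which $\ell$ is a factor of the kind described in the abstract.

1. If $\sum 1/(N\ell(N))$ diverges, no such policy that bounds the errors uniformly for each $N$ has $P(N)=O(N^3\ell(N))$. The obstruction already occurs on a path.
2. If the series converges, an explicit barrier-free policy achieves the formation with $P(N)=O(N^3\ell(N))$.
3. The policy of [1], with common gains, has $P(N)=\Theta(N^{11/2})$. On a path the order is $N^5$.

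Within this class, the worst-case input of [1] can therefore be reduced by a factor $N^{5/2}$, up to logarithms, and no further. If $N$ and the constants in the assumptions are known, inputs $O(N^2)$ suffice.

The main tool is a realization lemma. It shows that the unknown dynamics can impose almost any history of error magnitudes on the agents, subject only to one energy inequality for the whole team.

### B. Related Work

**Distributed adaptive control:** The gain law of [1] descends from the high-gain adaptation of Byrnes and Willems [2]. Distributed versions that need no global graph information appear in [3]–[5]. These works establish convergence or bounded errors for particular protocols. To our knowledge, they give no lower bound on the input that holds across adaptation mechanisms. Our new policy resembles adaptive sliding-mode control with a boundary layer [6]. Its distinguishing feature is a gain schedule that attains the optimal dependence on $N$.

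**Limits of large networks:** Scaling laws for linear local feedback, including constraints on the input variance, are derived in [7], [8]. Closest to our question, Tegling, Bamieh and Sandberg [9] show that fixed consensus gains lose stability in large networks, for agents of order at least three and for second-order agents on certain directed graphs. Periodic coupling can also destabilize second-order consensus by parametric resonance [10], and our construction exploits a related effect. These results concern linear protocols. We allow nonlinear adaptive policies, which can restore convergence, and determine the input that this requires.

**Limits of adaptation:** Tsakalis [11] obtains worst-case lower bounds for a wide class of estimators by constructing bursts. Ho [12] determines the exact minimax peak of a scalar discrete-time adaptive problem. Neither concerns the size of a network. Summability criteria for the cost of an unknown size are familiar from unbounded search [13], although our proof does not use that theory.

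Section II defines the instances and the policies. Section III states the results, Section IV evaluates one bound numerically, and Section V lists open questions. The proofs are in the Appendix.

## II. Problem Formulation

Fix $n\ge2$, $k>0$, $\kappa\ge0$ and $\varepsilon>0$. The followers $i\in\{1,\dots,N\}$ obey

$$
\dot x_{i,1}=x_{i,2},\qquad \dot x_{i,2}=f_i(x_i,t)+g_i(x_i,t)u_i, \tag{1}
$$

where $x_i=(x_{i,1},x_{i,2})\in\mathbb R^{2n}$. The unknown functions $f_i,g_i$ are continuous, locally Lipschitz in $x_i$, and bounded in $t$ for each $x_i$. The leader obeys $\ddot x_{0,1}=u_0(t)$, with $u_0$ continuous and bounded.

**Assumption 1.** $\xi^\top g_i(x_i,t)\xi\ge\|\xi\|^2$ for all $i,x_i,t,\xi$.

The followers form a simple undirected graph with Laplacian $\mathcal L$ and neighbor sets $\mathcal N_i$. We set $b_i=1$ if agent $i$ measures the leader and $b_i=0$ otherwise.

**Assumption 2.** The graph is connected, and $b_i=1$ for some $i$.

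The matrix $H=\mathcal L+\operatorname{diag}(b_i)$ is then positive definite. We also write $H$ for $H\otimes I_n$. By *the path* we mean the graph with edges $(i,i+1)$ in which only agent 1 measures the leader.

Given desired offsets $c_i$, let $\delta_i=x_{i,1}-x_{0,1}+c_i$ and

$$
e_1=H\delta,\qquad e_2=\dot e_1+ke_1 .
$$

Agent $i$ can compute its blocks $e_{i,1},e_{i,2}$ from relative measurements. It applies

$$
u_i=u_{i,nn}+v_i .
$$

The offline term $u_{i,nn}$ is any locally Lipschitz function of the states that agent $i$ measures, including the leader's if $b_i=1$. The term $v_i$ is the online input. With the residual $w_i=f_i+g_iu_{i,nn}-u_0$, we have $\ddot\delta_i=w_i+g_iv_i$.

**Assumption 3.** $e_2^\top w\le\kappa\|e_2\|^2$ for all follower states and all $t$.

These are the assumptions of [1], with a common $k$ and with the lower bound on $g_i$ normalized to one. In [1], Assumptions 1 and 3 are imposed on bounded sets. Imposing them globally strengthens our lower bounds, and it is an additional hypothesis in our upper bounds.

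An *instance* is a choice of all the data above that satisfies Assumptions 1–3, together with an initial state with $\|e_{i,1}(0)\|,\|e_{i,2}(0)\|\le\varepsilon$ for all $i$. It is *exact* if $f=0$, $u_{nn}=0$, the leader is at rest, and each $g_i=g_i(t)$ is symmetric. In an exact instance the residual vanishes identically and $u_i=v_i$.

A *policy* is a system

$$
\dot z_i=\Phi(z_i,e_{i,1},e_{i,2}),\qquad v_i=\Psi(z_i,e_{i,1},e_{i,2}),\qquad z_i(0)=z^0, \tag{2}
$$

where $\Phi,\Psi$ are globally defined and locally Lipschitz. The state $z_i$ has any finite dimension. The triple $(\Phi,\Psi,z^0)$ is the same for all agents, instances and team sizes. The policy is of *gain type* if $\Psi=-\gamma(z_i,e_{i,1},e_{i,2})\,e_{i,2}$ for a positive scalar function $\gamma$.

**Assumption 4.** When (2) is driven by an arbitrary continuous signal $\xi$ in place of $(e_{i,1},e_{i,2})$, the following hold.

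(a) *Forward completeness.* For all $T,M>0$, the state is bounded on $[0,T]$, uniformly over the signals with $\|\xi(t)\|\le M$.

(b) *Finite small-signal gain.* There are $h_*,L>0$ such that $\|v(t)\|\le L\|\xi\|_t$ whenever

$$
\|\xi\|_t:=\max_{[0,t]}\|\xi\|+\int_0^t\|\xi\|\le h_* .
$$

Part (b) says that small errors of small integral produce proportionally small inputs. The policy of [1] with common gains is

$$
v_i=-\gamma_ie_{i,2},\qquad \dot\gamma_i=\mu\|e_{i,2}\|^2,\qquad \gamma_i(0)=\gamma_0, \tag{3}
$$

where $\mu,\gamma_0>0$ and $\gamma_i$ stands for $k_{i,2}+\hat d_{i,1}$ in the notation of [1]. It is of gain type. It satisfies Assumption 4, because $\gamma_i(t)\le\gamma_0+\mu\|\xi\|_t^2$.

For a given policy, define

$$
P(N)=\sup\|v_i(t)\|,\qquad R(N)=\sup\|e_{i,2}(t)\|,
$$

where the suprema range over all instances with $N$ followers, all agents and all times. The policy is *error-bounding* if $R(N)<\infty$ for every $N$. Some such requirement is needed to exclude $v_i=0$. Implicit constants below may depend on the fixed parameters and the policy, but not on $N$ or the instance.

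## III. Main Results

Call $\ell:[1,\infty)\to[1,\infty)$ *regular* if it is nondecreasing and $\ell(s^2)\le K\ell(s)$ for some constant $K$. Products of positive powers of $\log s$ and $\log\log s$, modified for small $s$, are examples.

### A. A Lower Bound for All Policies

**Theorem 1.** *Let $\ell$ be regular with $\sum_N 1/(N\ell(N))=\infty$. Every error-bounding policy that satisfies Assumption 4 has*

$$
\limsup_{N\to\infty}\frac{P(N)}{N^3\ell(N)}=\infty .
$$

*This remains true when the instances are restricted to the path. For a policy of gain type, it remains true when they are further restricted to be exact.*

The mechanism is as follows. When the errors rotate quickly, the energy $\frac12e_2^\top H^{-1}e_2$ can grow at rate $2k$, minus the power absorbed by the controllers. On the path, errors of order one at every agent store energy of order $N^3$, and the growth continues until the gains reach order $N^2$. Small phase differences between neighbors then carry the stored energy to one agent, which cannot tell whether its teammates have already raised their gains. A policy that adapts fast overreacts at that agent, and a policy that adapts slowly lets more energy accumulate. The series in Theorem 1 comes from balancing these effects over all team sizes at once.

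### B. A Policy That Attains the Bound

Suppose that $\ell$ is regular and the series converges. By Cauchy condensation, the numbers

$$
Q_m=\Big(\sum_{j>m}\frac1{\ell(2^j)}\Big)^{-1},\qquad m=0,1,\dots,
$$

are positive and increase to infinity. Choose a positive, nondecreasing, locally Lipschitz function $D$ with $D(Q_m)=2^m$, and set

$$
v_i=-\frac{D(q_i)\,e_{i,2}}{\max\{1,\|e_{i,2}\|\}},\qquad
\dot q_i=\min\{\|e_{i,2}\|^2,\|e_{i,2}\|\},\qquad q_i(0)=Q_0 . \tag{4}
$$

This policy is of gain type. It satisfies Assumption 4, because $Q_0\le q_i(t)\le Q_0+\|\xi\|_t$.

**Theorem 2.** *Let $\ell$ be regular with $\sum_N1/(N\ell(N))<\infty$. The policy (4) is error-bounding and has $P(N)=O(N^3\ell(N))$. On every instance, the variables $q_i$ are bounded and $e_1(t),e_2(t)\to0$.*

For example, $\ell(2^j)=j(j+1)$ for $j\ge1$ gives $Q_m=m+1$, and we may take $D(q)=2^{q-1}$. In terms of $d_i=D(q_i)$, the adaptation law becomes

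$$
\dot d_i=(\ln2)\,d_i\min\{\|e_{i,2}\|^2,\|e_{i,2}\|\},\qquad d_i(0)=1,
$$

and it yields $P(N)=O(N^3\log^2N)$.

**Remark 1.** The lower bound is a cost of not knowing $N$. Put $V_0=\frac12(k^2+1)\varepsilon^2N^3$, and replace $D$ in (4) by the constant $1+(k+\kappa)(N^2+3\sqrt{NV_0})$. Inequality (13) in the Appendix then keeps the Lyapunov function below $V_0$ and bounds the $q_i$. The formation is achieved with online inputs $O(N^2)$.

### C. The Original Policy

**Theorem 3.** *For all $\mu,\gamma_0>0$, the policy (3) has*

$$
P(N)=\Theta(N^{11/2}),\qquad R(N)=\Theta(N^3).
$$

*On the path, the orders are $N^5$ and $N^{5/2}$, respectively. All four lower bounds hold on exact instances.*

The analysis in [1] confines the error to a ball on which Assumption 3 holds. By Theorem 3, a ball that does so for all instances, with a fixed initial gain, has radius $\Omega(N^3)$ however small the initial errors are. Better training cannot remove this transient, since the residual of an exact instance is already zero.

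**Remark 2.** Each input matrix that we construct is continuous and bounded, but it may be large and vary quickly. The same applies to the coefficients of the offline terms used for policies that are not of gain type. The assumptions of [1] allow this. Our lower bounds do not address smaller classes with prescribed upper bounds on these quantities.

## IV. Numerical Example

The proof of Theorem 3 gives explicit bounds. For any graph satisfying Assumption 2, let

$$
\Sigma=\mathbf 1^\top H^{-1}\mathbf 1,\qquad \varrho=(H^{-1})_{11},\qquad
\gamma^*=\frac{k\Sigma}{4N},\qquad E^*=\frac{k\Sigma(\gamma^*-\gamma_0)}{2\mu},
$$

where $H$ is the $N\times N$ matrix. If $\gamma^*>\gamma_0$, exact instances on this graph show that the policy (3) has

$$
P(N)\ge\sqrt{\mu/\varrho}\;E^*,\qquad R(N)\ge\sqrt{2E^*/\varrho}. \tag{5}
$$

The table evaluates (5) on the path, where $\varrho=1$ and $\Sigma=N(N+1)(2N+1)/6$. It uses the values $k=0.1$ and $\mu=0.5$ from the experiments of [1], and $\gamma_0=1$. The entries are proved bounds, rounded down, and they hold for every $\varepsilon>0$.

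| $N$ | Worst-case error at least | Worst-case input at least |
|---|---|---|
| 20 | 38 | $5.2\times10^2$ |
| 50 | 419 | $6.2\times10^4$ |
| 100 | 2378 | $1.9\times10^6$ |

## V. Conclusion and Future Work

For error-bounding policies (2) under Assumptions 1–4, a series test decides exactly which regular bounds $N^3\ell(N)$ on the peak online input are attainable. The policy of [1] has order $N^{11/2}$, and a saturated feedback with a faster gain schedule closes the gap. The corresponding questions remain open for scalar agents, for input matrices with a prescribed upper bound, and for discontinuous or barrier policies.

## Appendix

### A. Realizing Prescribed Error Magnitudes

The construction combines three standard devices: first-order averaging, the linearized power-flow equations of alternating-current networks, and the symmetric rank-one secant formula.

Identify the first two coordinates of $\mathbb R^n$ with $\mathbb C$, and write $\jmath=\sqrt{-1}$. For a policy satisfying Assumption 4, define the locally Lipschitz functions

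$$
\bar\Phi(z,r)=\frac1{2\pi}\int_0^{2\pi}\Phi(z,0,re^{\jmath\varphi})\,d\varphi,\qquad
\bar\Psi(z,r)=\max_\varphi\|\Psi(z,0,re^{\jmath\varphi})\| .
$$

For a continuous scalar function $r$ on $[0,T]$, let $\dot\zeta=\bar\Phi(\zeta,r)$ with $\zeta(0)=z^0$. The *response* to $r$ is $U[r]=\bar\Psi(\zeta,r)$.

Suppose that the policy is driven by signals that differ from $(0,r(t)e^{\jmath\Omega t})$ by $o(1)$, uniformly as $\Omega\to\infty$. By Assumption 4(a), its states are uniformly bounded, and hence equi-Lipschitz. Averaging over periods in the integral form of (2) shows that every uniform subsequential limit solves the equation for $\zeta$. By the Arzelà–Ascoli theorem and uniqueness, the states converge uniformly to $\zeta$. In particular, $\zeta$ exists on $[0,T]$ and obeys the bound of Assumption 4(a).

Every angle occurs within time $2\pi/\Omega$ of any given $t$. Therefore

$$
\|v(t)\|\le U[r](t)+o(1)\ \text{ uniformly in } t,\qquad
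\|v(t_\Omega)\|\to U[r](t)\ \text{ for suitable } t_\Omega\to t. \tag{6}
$$

By Gronwall's inequality, $U[r]$ depends continuously on $r$ in the uniform norm.

Now fix a graph satisfying Assumption 2. A continuous, piecewise $C^1$ function $r:[0,T]\to(0,\infty)^N$, with $T>0$, is a *feasible profile* if $r_i(0)<\varepsilon$ for all $i$ and

$$
\dot E+\sum_i r_iU[r_i]<2kE,\qquad E=\tfrac12r^\top H^{-1}r. \tag{7}
$$

At corners, (7) is required for both one-sided derivatives.

**Lemma 1.** *For a feasible profile, $P(N)\ge U[r_i](t)$ and $R(N)\ge r_i(t)$ for all $i,t$. These bounds are witnessed by instances on the given graph, which can be taken exact if the policy is of gain type.*

*Proof.* Inequality (7) holds with a uniform margin. It is affine in $\dot r$, with coefficients that are continuous in $t$ and depend continuously on $r$. It therefore survives mollification, so we may assume that $r$ is smooth.

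Put $\sigma=H^{-1}r$ and $U_i=U[r_i]$. The entries of $\sigma$ are positive, because $H$ is a nonsingular M-matrix. Define

$$
\Delta=\frac1N\Big(2kE-\dot E-\sum_ir_iU_i\Big)>0,
$$

and consider the following equations for $\vartheta(t)\in\mathbb R^N$:

$$
\sum_{j\in\mathcal N_i}\sigma_i\sigma_j(\vartheta_i-\vartheta_j)
=-r_i(\dot\sigma_i-k\sigma_i)-r_iU_i-\Delta . \tag{8}
$$

The right sides sum to zero, since $r^\top\dot\sigma=\dot E$ and $r^\top\sigma=2E$. The left side is a weighted Laplacian of a connected graph. Hence (8) has a continuous solution. Approximate it by a smooth $\vartheta$ that satisfies each equation to within $\Delta/2$.

Let $\psi_i=\sigma_i\vartheta_i$, and define a trajectory by

$$
s=e^{\jmath\Omega t}(\sigma+\jmath\psi/\Omega),\qquad \dot\delta=-k\delta+s,\qquad\delta(0)=0 .
$$

Integration by parts gives $\delta=O(1/\Omega)$. Consequently $e_1=O(1/\Omega)$, and

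$$
e_2=Hs=e^{\jmath\Omega t}(r+\jmath H\psi/\Omega),\qquad
\ddot\delta=e^{\jmath\Omega t}(\jmath\Omega\sigma-\psi+\dot\sigma-k\sigma)+O(1/\Omega).
$$

Taking real inner products,

$$
e_{i,2}^\top\ddot\delta_i=\sigma_i(H\psi)_i-\psi_i(H\sigma)_i+r_i(\dot\sigma_i-k\sigma_i)+O(1/\Omega).
$$

The first two terms together equal the left side of (8). Thus $e_{i,2}^\top\ddot\delta_i\le-r_iU_i-\Delta/2+O(1/\Omega)$.

Let $v_i$ be the output of (2) driven by these errors, and put $y_i=\ddot\delta_i-v_i$. By (6), for large $\Omega$,

$$
e_{i,2}^\top y_i<0\quad\text{on }[0,T]\text{ for all }i. \tag{9}
$$

The initial errors are at most $\varepsilon$ for large $\Omega$. It remains to find an instance that has this trajectory.

*Policies of gain type.* Here (9) gives $y_i^\top v_i>0$. Take the exact instance with

$$
g_i(t)=I+\frac{y_i(t)y_i(t)^\top}{y_i(t)^\top v_i(t)}
$$

on $[0,T]$, held constant afterwards. This matrix is symmetric, continuous, bounded and at least $I$. It satisfies $g_iv_i=v_i+y_i=\ddot\delta_i$.

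*General policies.* Along the constructed trajectory, define

$$
M_i(t)=\frac{y_ie_{i,2}^\top-e_{i,2}y_i^\top+(e_{i,2}^\top y_i)I}{\|e_{i,2}\|^2}.
$$

This matrix is Lipschitz in $t$, satisfies $M_ie_{i,2}=y_i$, and has negative definite symmetric part by (9).

Take $f_i=0$ and $g_i=I$. Let the leader move along the first axis at a constant speed larger than $\max_{i,t}\|\dot\delta_i\|$. The first coordinate $x_{i,1}^{(1)}(t)$ of each position then has positive derivative on $[0,T]$. Its inverse, extended by constants, is a Lipschitz map $\tau_i:\mathbb R\to[0,T]$. Set

$$
u_{i,nn}=M_i\big(\tau_i(x_{i,1}^{(1)})\big)\,e_{i,2}.
$$

This is a locally Lipschitz function of the states that agent $i$ measures. It satisfies $e_{i,2}^\top w_i\le0$ at every state, and it equals $y_i$ along the trajectory.

In both cases, uniqueness shows that the constructed trajectory is the closed-loop solution. Let $\Omega\to\infty$ and use (6). ∎

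### B. Proof of Theorem 1

In this subsection, $P$ and $R$ denote the suprema over instances on the path, and over exact ones if the policy is of gain type. On the path, $(H^{-1})_{ij}=\min\{i,j\}$. Put $\chi=1/64$.

A *test signal* is a pair $(r,Y)$ on an interval $[0,T]$, where $r$ is a positive scalar $C^1$ function and

$$
r(t)\le Y(t)=\eta e^{kt/2}\quad\text{for some }0<\eta<\varepsilon .
$$

Its *work* is $A[r](t)=\int_0^trU[r]$. Define

$$
\Gamma(h)=\max\Big\{1,\ \sup\frac{A[r](t)}{Y(t)^2}\Big\}\in[1,\infty],
$$

where the supremum is over all test signals and all times with $Y(t)\le h$. The function $\Gamma$ is nondecreasing. It measures the effective gain of the policy at error level $h$.

The value $\Gamma(h_0)$ is finite for $h_0=h_*/(1+2/k)$. Indeed, the signal $\xi=(0,re^{\jmath\Omega t})$ has $\|\xi\|_t\le(1+2/k)Y(t)$. While $Y\le h_0$, Assumption 4(b) and (6) give $U[r]\le L(1+2/k)Y$, and hence $A[r]\le L(1+2/k)Y^2/k$.

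The next lemma feeds a test signal to agent 1, using the other agents as a source of energy.

**Lemma 2.** *Let $N\ge2$, $0<h\le y'$, $\Gamma(h)\le\chi N^2$ and $B:=\chi N^3(h/y')^2\ge1$. If a test signal satisfies $Y\le y'$ and $A[r]\le2BY^2$ on $[0,T]$, then $U[r]\le P(N)$ and $r\le R(N)$ on $[0,T]$.*

*Proof.* Let $Z=(h/y')Y$ and $\bar E=SZ^2/2$, where

$$
S=\sum_{i,j\ge2}\min\{i,j\}=\frac{N(N+1)(2N+1)}6-(2N-1)\ge\frac{N^3}4 .
$$

Then $BY^2=\chi N^3Z^2\le\bar E/8$. In particular, $r^2/2\le\bar E/16$ and $A[r]\le\bar E/4$.

Consider the profile $(r,\rho,\dots,\rho)$, with $\rho>0$ determined by

$$
E=\tfrac12r^2+(N-1)r\rho+\tfrac12S\rho^2=\bar E-A[r]-(N-1)A[\rho]. \tag{10}
$$

While the right side exceeds $r^2/2$, as it does at $t=0$, the positive root $\rho$ is a $C^1$ function of $t$ and $A[\rho]$. Thus (10) defines a locally Lipschitz differential equation for $A[\rho]$ and the averaged state driven by $\rho$.

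As long as its solution exists, $\rho\le Z\le h$. Hence $(\rho,Z)$ is a test signal, and

$$
(N-1)A[\rho]\le\chi N^3Z^2\le\bar E/8 .
$$

The right side of (10) therefore stays at or above $5\bar E/8$. The averaged state stays bounded by Assumption 4(a), so the solution extends to $[0,T]$.

Differentiating (10) shows that the left side of (7) equals $k\bar E$, which is less than $2kE$. The profile is feasible, and Lemma 1 applies. ∎

A bound on the peak input now limits how fast $\Gamma$ can grow.

**Lemma 3.** *Let $N\ge2$, $P(N)<\infty$, $0<h\le y\le y'$ and $\Gamma(h)\le\chi N^2$. If*

$$
G:=\Gamma(y)+\frac{2P(N)}k\Big(\frac1y-\frac1{y'}\Big)\le\chi N^3\Big(\frac h{y'}\Big)^2,
$$

*then $\Gamma(y')\le G$.*

*Proof.* Take a test signal with $Y\le y'$ on $[0,T]$. Let $T'\in(0,T]$ be maximal such that $A[r]\le2GY^2$ on $[0,T']$. Since $1\le G\le B$, Lemma 2 gives $U[r]\le P(N)$ on this interval.

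Let $t\le T'$. If $Y(t)\le y$, then $A[r](t)\le\Gamma(y)Y(t)^2\le GY(t)^2$. Otherwise,

$$
A[r](t)\le\Gamma(y)y^2+\frac{2P(N)}k\,(Y(t)-y)\le GY(t)^2,
$$

because $(Y-y)/Y^2\le1/y-1/y'$. Thus $A[r]\le GY^2$ on $[0,T']$, and maximality forces $T'=T$. ∎

*Proof of Theorem 1.* Suppose that $P(N)\le C_0N^3\ell(N)$ for all large $N$. Put $\lambda_m=C_0\ell(2^m)$, and choose $m_*\ge1$ such that $P(2^m)\le8^m\lambda_m$ for $m\ge m_*$. The sequence $\lambda_m$ is nondecreasing, and $\lambda_{2m}\le K\lambda_m$, where we may assume $K\ge8$. By Cauchy condensation, $\sum1/\lambda_m=\infty$.

Let $C=6/(\chi k)$. Call $(h,m)$ *good* if $m\ge m_*$ is an integer and $\Gamma(h)\le\chi4^m$.

**Step 1.** *Every good pair satisfies $h<C2^m\lambda_{m+1}$.*

Suppose not, and let $N=2^{m+1}\ge4$. Then $\Gamma(h)\le\chi N^2/4$ and $2P(N)/(kh)\le2\chi N^2/3$. Apply Lemma 3 successively with $(2^ph,2^ph,2^{p+1}h)$ in place of $(h,y,y')$. Since $\chi N^2\le\chi N^3/4$, induction gives

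$$
\Gamma(2^ph)\le\Gamma(h)+\frac{2P(N)}{kh}(1-2^{-p})\le\chi N^2\quad\text{for all }p\ge0 .
$$

Thus $\Gamma\le\chi N^2$ everywhere. Apply Lemma 2 to $r=Y$, with both levels equal to $Y(T)$. It gives $R(N)\ge Y(T)$ for every $T$, so the policy is not error-bounding, a contradiction.

**Step 2.** *Let $(h,m)$ be good, let $0\le2\alpha\le m$, and let $m'>m$ be an integer with*

$$
\sum_{j=m+1}^{m'}\frac1{\lambda_j}\ge\frac{C4^\alpha}h .
$$

*Then $(2^\alpha h,\lceil3m'/2-\alpha\rceil)$ is good.*

Put $B_j=\chi8^j4^{-\alpha}$. Define $y_m=h$ and, for $j>m$,

$$
\frac1{y_j}=\max\Big\{\frac1{2^\alpha h},\ \frac1{y_{j-1}}-\frac1{C4^\alpha\lambda_j}\Big\}.
$$

We have $\Gamma(y_m)\le B_m$, because $4^\alpha\le2^m$. Suppose that $\Gamma(y_{j-1})\le B_{j-1}$. Apply Lemma 3 with $N=2^j$ and the levels $(h,y_{j-1},y_j)$. Its hypothesis holds because

$$
G\le B_j/8+B_j/3\le B_j\le\chi8^j(h/y_j)^2 .
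$$

Hence $\Gamma(y_j)\le B_j$ for all $j\ge m$. The assumed sum gives $y_{m'}=2^\alpha h$, and $B_{m'}=\chi4^{3m'/2-\alpha}$. The new index exceeds $m$, so the new pair is good.

**Step 3.** *Some good pair satisfies $h>CK^2\lambda_{m+1}$.*

Fix $\alpha$ by $2^\alpha=2K^2$, and choose $m_0\ge2\alpha$ such that $(h_0,m_0)$ is good. Set $h_p=2^{\alpha p}h_0$ and $t_p=C4^\alpha/h_p$. Given $m_p$, let $m_p'$ be the least integer such that $m_p'\ge2m_p$ and

$$
\sum_{m_p<j\le m_p'}1/\lambda_j\ge t_p .
$$

It exists because the series diverges. Put $m_{p+1}=2m_p'$. By Step 2, every pair $(h_p,m_p)$ is good.

Suppose that $m_p'>2m_p$ for all $p$. By minimality, the terms with $m_p<j<m_p'$ sum to less than $t_p$, and there are at least $m_p'/3$ of them. There are at most $2m_p'$ terms with $m_p'\le j\le2m_p'$, and none of them is larger than any of the former. Hence

$$
\sum_{m_p<j\le m_{p+1}}1/\lambda_j\le7t_p .
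$$

Since $\sum t_p<\infty$, this contradicts the divergence of the series.

Thus $m_p'=2m_p$ for some $p$. Then $m_{p+1}=4m_p$, and

$$
\sum_{4m_p<j\le8m_p}\frac1{\lambda_j}\ge\sum_{m_p<j\le2m_p}\frac1{\lambda_{4j}}\ge\frac{t_p}{K^2}\ge t_{p+1}.
$$

So the equality $m_p'=2m_p$ persists at all later steps. At each of them, $h_p$ is multiplied by $2K^2$ and $\lambda_{m_p}$ by at most $K^2$. Therefore $h_p/\lambda_{m_p}\to\infty$. Since $\lambda_{m+1}\le K\lambda_m$, the claim follows.

**Step 4.** For a good pair $(h,m)$, now define $\alpha$ and $\beta$ by

$$
h=C4^\alpha\lambda_{m+1},\qquad\beta=\alpha-\log_2K .
$$

Step 3 provides a good pair with $\beta>0$. For any such pair, Step 1 gives $2\alpha<m$. Step 2, with $m'=m+1$, then gives a good pair $(\hat h,\hat m)$ with

$$
\hat h=2^\alpha h,\qquad \hat m\le\tfrac32m+\tfrac52-\alpha\le\tfrac32m-\beta .
$$

Since $\hat m+1\le2(m+1)$, we have $\lambda_{\hat m+1}\le K\lambda_{m+1}$. Hence $4^{\hat\alpha}\ge8^\alpha/K$, which means $\hat\beta\ge\frac32\beta>0$. It follows that

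$$
0<\frac{\hat m}{\hat\beta}\le\frac m\beta-\frac23 .
$$

The step can be repeated indefinitely, but a positive quantity cannot decrease by $2/3$ indefinitely. This contradiction proves the theorem. ∎

### C. Proof of Theorem 2

Write $\|\xi\|_*^2=\xi^\top H^{-1}\xi$ for $\xi\in\mathbb R^{Nn}$. Every agent is joined to the leader by at most $N$ edges. The Cauchy–Schwarz inequality along these edges gives $s_i^2\le N\,s^\top Hs$ for $s\in\mathbb R^N$, that is, $(H^{-1})_{ii}\le N$. Also $H_{ii}\le N$. Hence

$$
\|\xi_i\|\le\sqrt{H_{ii}}\,\|\xi\|_*\le\sqrt N\|\xi\|_*,\qquad
\|\xi\|_*\le\sqrt N\sum_i\|\xi_i\|\le N\|\xi\| . \tag{11}
$$

We use the Lyapunov function of [1], $V=\frac12(k^2\|e_1\|_*^2+\|e_2\|_*^2)$. By (11), $V(0)\le\frac12(k^2+1)\varepsilon^2N^3$. The errors satisfy $\dot e_1=-ke_1+e_2$ and $\dot e_2=H\ddot\delta+ke_2-k^2e_1$. With Assumption 3, this gives, for any policy,

$$
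\dot V\le k\|e_2\|_*^2+\kappa\|e_2\|^2+\sum_ie_{i,2}^\top g_iv_i . \tag{12}
$$

Under (4), Assumption 1 bounds the last sum by $-\sum_iD(q_i)\dot q_i$.

Let $X_1$ be the sum of $\|e_{i,2}\|^2$ over the agents with $\|e_{i,2}\|\le1$, and let $X_2$ be the sum of $\|e_{i,2}\|$ over the others. Then $X_1+X_2=\sum_i\dot q_i$. By (11), $\|e_2\|_*\le N\sqrt{X_1}+\sqrt NX_2$. Multiplying by $\|e_2\|_*$ and using Young's inequality gives the first bound below, and (11) gives the second:

$$
\|e_2\|_*^2\le N^2X_1+2\sqrt N\|e_2\|_*X_2,\qquad
\|e_2\|^2\le X_1+\sqrt N\|e_2\|_*X_2 .
$$

Since $\|e_2\|_*\le\sqrt{2V}$, we obtain

$$
\dot V\le\sum_i\Big[(k+\kappa)\big(N^2+3\sqrt{NV}\big)-D(q_i)\Big]\dot q_i . \tag{13}
$$

Fix $T$ in the interval of existence, and set

$$
\bar V=\max\Big\{N^3,\max_{[0,T]}V\Big\},\qquad\theta=4(k+\kappa)\sqrt{N\bar V}.
$$

Let $p\ge0$ be the least integer with $2^p\ge2\theta$. The bracket in (13) is at most $\theta$, and it is at most $-D(q_i)/2$ once $q_i\ge Q_p$. Integration gives, for $t\le T$,

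$$
V(t)+\frac12\sum_i\int_{Q_p}^{\max\{q_i(t),Q_p\}}D(q)\,dq\le V(0)+N\theta Q_p . \tag{14}
$$

Below, $\lesssim$ hides constants independent of $N$, $T$ and the instance. By (14), $\bar V\lesssim N^3+N^{3/2}Q_p\sqrt{\bar V}$. Since $Q_p\ge Q_0>0$, it follows that

$$
\bar V\lesssim N^3Q_p^2,\qquad \theta\lesssim N^2Q_p,
$$

and the right side of (14) is $\lesssim N^3Q_p^2$.

Write $\lambda_j=\ell(2^j)$. The definition of $Q_m$ gives

$$
Q_m\le\lambda_{m+1},\qquad Q_m-Q_{m-1}=Q_mQ_{m-1}/\lambda_m .
$$

In particular, $2^p\le1+4\theta\lesssim N^2\lambda_{p+1}$.

Fix an agent $i$, and choose $m$ with $Q_m\le q_i(T)<Q_{m+1}$. If $m>p$, its integral in (14) at time $T$ is at least

$$
2^{m-1}(Q_m-Q_{m-1})\ge2^{m-1}Q_p^2/\lambda_m ,
$$

so $2^m\lesssim N^3\lambda_m$. In all cases, $j=\max\{m,p\}$ satisfies $2^j\lesssim N^3\lambda_{j+1}$.

By regularity, $\lambda_j$ grows at most polynomially in $j$. Hence $j\le4\log_2N+O(1)$, and a bounded number of applications of regularity gives $\lambda_{j+1}\lesssim\ell(N)$. Therefore, on $[0,T]$,

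$$
\|v_i\|\le D(q_i)\le2^{j+1}\lesssim N^3\ell(N),\qquad V\lesssim N^3\ell(N)^2 .
$$

These bounds do not depend on $T$. The solution is thus global, the $q_i$ are bounded, and $R(N)<\infty$.

Finally, boundedness of $q_i$ and $e_2$ implies $e_2\in L^2$, and hence $e_1\in L^2$. So $V$ is nonnegative and integrable, and its derivative is bounded above by (12). Such a function tends to zero. ∎

### D. Proof of Theorem 3

*Upper bounds.* This part quantifies the Lyapunov argument of [1]. Let $\theta=kN^2+\kappa$. By (11) and (12), $\dot V\le\sum_i(\theta-\gamma_i)\|e_{i,2}\|^2$. Hence

$$
V+\frac1{2\mu}\sum_i(\gamma_i-\theta)^2
$$

is nonincreasing. Its initial value is $O(N^5)$. Thus $\gamma_i=O(N^{5/2})$ and, by (11), $\|e_{i,2}\|=O(\sqrt{H_{ii}}\,N^{5/2})$. The upper bounds follow from $H_{ii}\le N$ in general and $H_{ii}\le2$ on the path.

*Proof of (5).* For the policy (3), the averaged equations are $\dot\gamma_i=\mu r_i^2$ and $U[r_i]=\gamma_ir_i$. We build a feasible profile in two stages.

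First let every $r_i$ equal $Y=\eta e^{kt/2}$, with $0<\eta<\varepsilon$. Then $E=\Sigma Y^2/2$ and $\dot E=kE$, and all gains equal $\gamma=\gamma_0+\mu(Y^2-\eta^2)/k$. Condition (7) reads $\gamma<k\Sigma/(2N)$. We stop when $\gamma=\gamma^*$. The energy is then some $E_1\ge E^*$.

Next let $r=\sqrt{2E}\,\phi(t)$, where $\phi^\top H^{-1}\phi=1$. During a time $\tau\in(0,1)$, move $\phi$ along the normalized segment from $\mathbf 1$ to $(1,\tau,\dots,\tau)$, and keep it constant afterwards. Define $E$ by

$$
\dot E=-\sum_i\gamma_ir_i^2 .
$$

The quantity $E+\sum_i\gamma_i^2/(2\mu)$ is conserved and $E$ stays positive. The left side of (7) is zero, so the profile is feasible on every finite interval.

During the move, $E$ and the gains change by $O(\tau)$. As $\tau\to0$, the subsequent solution therefore converges on bounded intervals to the solution of

$$
r_1^2=2E/\varrho,\qquad\dot E=-\gamma_1r_1^2,\qquad\dot\gamma_1=\mu r_1^2,
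$$

started from $E=E_1$ and $\gamma_1=\gamma^*$. Initially $r_1=\sqrt{2E_1/\varrho}$. The energy decays to zero, and when it equals $E_1/2$ we have $\gamma_1^2\ge\mu E_1$ and $r_1^2=E_1/\varrho$. Lemma 1 now gives (5).

*The two graphs.* On the path, $\Sigma=\Theta(N^3)$ and $\varrho=1$. Thus $\gamma^*>\gamma_0$ for large $N$, and $E^*=\Theta(N^5)$. Inequality (5) gives the orders $N^5$ and $N^{5/2}$.

For the general bound, let $N'=\lceil N/2\rceil\ge2$. Let the leader and agents $1,\dots,N'$ form a complete graph, and attach the remaining agents as a chain $N',N'+1,\dots,N$. Then

$$
H(2,1,\dots,1)^\top=(N'+1)(1,0,\dots,0)^\top,
$$

so $\varrho=2/(N'+1)$. With $s_i=\max\{0,i-N'\}$, the Cauchy–Schwarz inequality gives

$$
\Sigma\ge\frac{(\mathbf 1^\top s)^2}{s^\top Hs}\ge\frac{(N-N')^3}4 .
$$

Hence $E^*=\Omega(N^5)$, and (5) yields $P(N)=\Omega(N^{11/2})$ and $R(N)=\Omega(N^3)$. The policy is of gain type, so all these instances can be taken exact. ∎
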